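# "Nobody Was Reranked." Are Thresholds Enough? Sharp Limits on Correcting a Monotonic Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bias is monotonic if, within each sensitive group, it preserves the ranking of individuals by the odds between any two labels. Favier and Calders state that this is what it takes for group-wise thresholds to recover the decisions of a fair world. We show that with $n\ge3$ labels the condition is not sufficient, and we determine what it does guarantee. Call a bias $k$-monotonic if the fair and the biased world have the same Pareto maximal decisions among those using at most $k$ labels. The case $k=2$ is monotonicity. For every $2\le k\le n$, the best thresholds retain exactly a fraction $k/n$ of the fair accuracy in the worst case. We then allow any method, aided by fairly labeled examples. For fixed $k$, the number of examples needed to come within $\varepsilon$ of the fair optimum is $\Theta(\mathrm{ex}(n,k)/\varepsilon^2)$, where $\mathrm{ex}(n,k)$ is the largest number of edges in an $n$-vertex graph of girth greater than $k$. This is quadratic in $n$ for monotonic bias, whereas a linear number suffices when thresholds are valid. Finally, deciding whether thresholds are valid is coNP-complete.

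## 1 Introduction

The simplest remedy for a biased score is to keep it and move the decision thresholds separately for each sensitive group. With two labels this has a clear justification. If the bias never changes the order of two people from the same group, then any cutoff on the fair score is also a cutoff on the biased one.

Many decisions have more than two outcomes. Consider an agency that directs applicants to one of $n$ occupations. An auditor examines every pair of occupations and finds that the agency ranks the women for that pair exactly as a fair world would. It is tempting to conclude that one correction factor per occupation will repair its decisions about women. The main theorems of Favier and Calders [1] assert this conclusion.

In this work we show that the conclusion can fail badly. The fair world may be almost deterministic, while every choice of correction factors is right for only about a fraction $2/n$ of the group. A constant guess already achieves $1/n$.

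We then ask how far the theorems can be repaired. We let the auditor certify that thresholds work on every menu of $k$ labels, and obtain three answers.

- **Thresholds** are guaranteed a fraction $k/n$ of the fair accuracy, and no more (Theorem 1).
- **Any method** needs of order $\mathrm{ex}(n,k)/\varepsilon^2$ fairly labeled examples, even with unlimited biased data. For fixed $k$ this many suffice (Theorem 2). The dependence on $n$ is $n^2$ for pairs and triples of labels, $n^{3/2}$ for menus of four or five, and $n^{4/3}$ for menus of six or seven.
- **No polynomial-time criterion** characterizes when thresholds work, unless P = NP (Theorem 3).

If nobody was reranked, then, how much do we know about the fair world?

## 2 Related Work

Our setting is the fair world framework [2, 3], in which a model is trained on biased data and judged on an unobserved fair distribution. Favier and Calders [1] reduce several common beliefs about fairness to two assumptions, Affirmative Action and Double Standard. Their Theorems 2 and 3 identify each with one direction of monotonicity. Goethals et al. [4] use the binary case to question methods that rerank people within a group. Group-wise thresholds are also optimal under common fairness constraints with two labels [5]. With more labels, additive shifts of the scores play this role for demographic parity [6].

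Pareto maximal decisions are efficient divisions of a cake, with labels as the players. Their descriptions by weights and by cyclic exchanges are due to Weller [7] and Barbanel [8]. It is classical that an allocation can be efficient for every pair of players without being efficient. See Jones [9], Goldman and Starr [10], who study coalitions of any given size, and the remark after Corollary 2.4 of Sandomirskiy and Segal-Halevi [11]. Our examples build on this phenomenon. They must also make two distributions agree on *all* decisions with few labels, and they attain the largest possible loss.

The Natarajan dimension determines the sample complexity of multiclass learning up to logarithmic factors [12], and the recent bounds for noisy labels in [13, 14] also carry such factors. We find the relevant dimension exactly and remove the logarithm for fixed $k$. The tools are a Sauer lemma for lists [15, 16], the halving algorithm [17], and the fingerprint idea of Kleitman and Winston [18]. Using a graph of large girth to obtain independent choices is familiar from spanners [19]. For $k=2$, the families that we count are reverse-free codes [20]. We know of no earlier bound on the accuracy of thresholds, or on the number of fair labels, under the assumptions of Section 4 with $k<n$.

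## 3 Notation and Problem Setting

All our assumptions and methods treat the sensitive groups separately, so we fix one group $A$. Our examples extend to several groups by giving each group a copy.

The group is finite or countable, and carries a probability measure $\mu$ that gives every individual positive mass. No bound will depend on $|A|$. The labels are $[n]=\{1,\dots,n\}$. Each individual has a fair distribution $p_f(\cdot\mid x)$ and an unfair distribution $p_u(\cdot\mid x)$ on the labels. We take both to be strictly positive, so the conditions of [1] on zero probabilities hold automatically. We write $\log$ for the logarithm in base 2.

A *decision* $d$ assigns to each $x$ a probability vector $(d_1(x),\dots,d_n(x))$. It *uses* label $i$ if $d_i(x)>0$ for some $x$. For a conditional distribution $p$, put
$$P_i(d)=\sum_{x\in A}\mu(x)\,d_i(x)\,p(i\mid x).$$
The decision is *maximal* for $p$ if no decision increases some $P_i$ without decreasing another.

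The *fair accuracy* $\mathrm{Acc}(d)$ is $\sum_iP_i(d)$, computed with $p_f$. Its largest value $\mathrm{Acc}^*$ is attained by
$$h_f(x)=\text{the smallest label maximizing }p_f(\cdot\mid x).$$

**Definition 1 (Threshold Decision).** A decision $d$ is a *threshold decision* for $p$ if there is a nonzero $w\in[0,\infty)^n$ such that
$$d_i(x)>0\ \Rightarrow\ w_i\,p(i\mid x)=\max_j w_j\,p(j\mid x).$$

**Definition 2 (Matching).** A *matching* of size $|S|$ is a bijection $\sigma\colon S\to I$ with $S\subseteq A$ and $I\subseteq[n]$. Its *value* is $\prod_{x\in S}p(\sigma(x)\mid x)$, and its *rivals* are the other bijections $S\to I$. It is *optimal* if no rival has a larger value, and *strictly optimal* if every rival has a smaller one. A decision $d$ *supports* $\sigma$ if $d_{\sigma(x)}(x)>0$ for all $x\in S$.

Rescaling all the probabilities of one individual does not affect comparisons between rivals. We may therefore compare rivals using unnormalized weights.

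The next lemma is the known characterization of efficient divisions [7, 8]. We include a proof of the form that we need.

**Lemma 1.** *For a decision $d$ and a distribution $p$, the following are equivalent:*

1. *$d$ is maximal;*
2. *every matching supported by $d$ is optimal;*
3. *$d$ is a threshold decision.*

*Proof.* An *exchange* consists of distinct labels $i_1,\dots,i_\ell$ and individuals $x_1,\dots,x_\ell$ with $d_{i_t}(x_t)>0$. Its *gain* is $\prod_t p(i_{t+1}\mid x_t)/p(i_t\mid x_t)$, with indices modulo $\ell$.

$(1\Rightarrow2)$ Suppose a supported matching has a better rival. Decomposing their difference into cycles gives an exchange of gain greater than 1. Move mass $\delta_t$ of individual $x_t$ from $i_t$ to $i_{t+1}$, where $\delta_1>0$ is small and
$$\delta_{t+1}\,p(i_{t+1}\mid x_{t+1})=\delta_t\,p(i_{t+1}\mid x_t)\qquad(t<\ell).$$
This increases $P_{i_1}$ and changes no other $P_i$.

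$(2\Rightarrow3)$ Suppose some exchange has gain greater than 1, and take a shortest one. If $x_s=x_t$ with $s<t$, then the positions $s+1,\dots,t$ and the remaining positions form two shorter exchanges whose gains multiply to the original gain. So the individuals are distinct, which contradicts 2. Hence all gains are at most 1.

For used labels $i,j$, let $r_{ij}=\sup\{p(j\mid x)/p(i\mid x):d_i(x)>0\}$. These numbers are finite, by the exchanges of length two, and their product around any cycle is at most 1. Let $w_i$ be the largest product along a path of used labels starting at $i$, including the empty path. Then $w_i\ge r_{ij}w_j$. Giving weight zero to the unused labels proves 3.

$(3\Rightarrow1)$ The decision $d$ maximizes $\sum_iw_iP_i$. If $P_i(d')\ge P_i(d)$ for all $i$, then $d'$ is also a maximizer, so equality holds whenever $w_i>0$. Since $p$ is positive, no maximizer uses a label with $w_i=0$. ∎

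## 4 The Monotonicity Assumptions

We begin with the two assumptions of [1], stated for one group.

**Definition 3 (Affirmative Action, Double Standard).** *Affirmative Action* holds if every decision maximal for $p_f$ is maximal for $p_u$. *Double Standard* holds if every decision maximal for $p_u$ is maximal for $p_f$.

In [1] the premises concern decisions on the whole population, and for Affirmative Action only those depending on $p_f$ alone. By Lemma 1 this makes no difference. A threshold decision on $A$ has its support inside that of the decision which, on the whole population, chooses uniformly among the maximizers of $w_ip(i\mid x)$. Maximality passes to restrictions and to smaller supports.

**Definition 4 (Monotonic Bias).** The bias is *monotonic* if for all labels $i,j$ and all $x,x'\in A$,
$$\frac{p_f(i\mid x)}{p_f(j\mid x)}\le\frac{p_f(i\mid x')}{p_f(j\mid x')}\iff\frac{p_u(i\mid x)}{p_u(j\mid x)}\le\frac{p_u(i\mid x')}{p_u(j\mid x')}.$$

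According to Theorems 2 and 3 of [1], a monotonic bias satisfies both assumptions. Three individuals suffice to see the difficulty.

**Example 1.** Take three equally likely individuals with the following probabilities.

| $x$ | $p_f(\cdot\mid x)$ | $p_u(\cdot\mid x)$ |
|---|---|---|
| 1 | $(0.6,\,0.3,\,0.1)$ | $(0.3,\,0.6,\,0.1)$ |
| 2 | $(0.1,\,0.6,\,0.3)$ | $(0.1,\,0.3,\,0.6)$ |
| 3 | $(0.3,\,0.1,\,0.6)$ | $(0.6,\,0.1,\,0.3)$ |

The odds of label 1 against label 2 are $2,\frac16,3$ in the fair world and $\frac12,\frac13,6$ in the unfair one. The order is the same. Cyclic symmetry covers the other pairs, so the bias is monotonic.

The best fair decision is $h_f(x)=x$. Under $p_u$ it has $P_i=0.1$ for every label, while giving everyone the next label has $P_i=0.2$. So $h_f$ is not maximal for $p_u$, and no thresholds produce it.

A natural repair is to compare more labels at a time.

**Definition 5 ($k$-Monotonic Bias).** Let $2\le k\le n$. The bias is *$k$-monotonic* if a decision using at most $k$ labels is maximal for $p_f$ exactly when it is maximal for $p_u$.

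In words, Affirmative Action and Double Standard hold on every menu of $k$ labels. For $k=n$ this is just the two assumptions together.

## 5 Consequences of the Monotonicity Assumptions

Let $\mathrm{ex}(n,k)$ be the largest number of edges in a simple graph on $n$ vertices with no cycle of length at most $k$. Throughout this section, $E=\mathrm{ex}(n,k)$.

### 5.1 Preliminary Results

We first express the assumptions in terms of matchings.

**Lemma 2.** *Let $p,p'$ be positive conditional distributions. Every $p$-maximal decision using at most $k$ labels is $p'$-maximal if and only if every $p$-optimal matching of size at most $k$ is $p'$-optimal. In particular, a bias is 2-monotonic exactly when it is monotonic.*

*Proof.* The "if" direction follows from Lemma 1. Conversely, let $\sigma\colon S\to I$ be $p$-optimal with $|S|\le k$. Its restrictions are optimal too, so by Lemma 1 it is a threshold decision on $S$. We may take its weights to vanish outside $I$. The same weights extend it to a threshold decision on $A$ using only labels in $I$. This decision is $p'$-maximal, so $\sigma$ is $p'$-optimal.

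Finally, the inequalities of Definition 4 are the comparisons between rivals of size two. ∎

The remaining lemmas are needed only for the upper bound in Theorem 2. They bound the number of candidates for $h_f$ that the biased data leave open.

Let $\mathcal H$ be the set of maps $h\colon A\to[n]$ with the following property: whenever $h$ is injective on a set $S$ of size at most $k$, the matching $h|_S$ is strictly optimal for $p_u$. This class depends only on $p_u$ and $k$.

**Lemma 3.** *If the bias is $k$-monotonic, then $h_f\in\mathcal H$.*

*Proof.* Let $h_f$ be injective on $S$, with $|S|\le k$, and let $\pi\colon S\to h_f(S)$ be any $p_u$-optimal matching. By Lemma 2 it is $p_f$-optimal. Since $h_f$ maximizes every factor $p_f(\cdot\mid x)$ separately, so does $\pi$. The tie-breaking in $h_f$ then gives $\pi(x)\ge h_f(x)$ on $S$. Both sides have the same sum over $S$, so $\pi=h_f|_S$. ∎

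A family $F$ of labelings *$L$-shatters* a finite set $T$ if there are sets $B_x$ of $L$ labels, for $x\in T$, such that every element of $\prod_{x\in T}B_x$ extends to a member of $F$. Let $s_L$ be the largest size of a set that $\mathcal H$ $L$-shatters. Thus $s_2$ is the Natarajan dimension of $\mathcal H$.

**Lemma 4.** *For every $L\ge2$ we have $s_L\cdot\mathrm{ex}(L,k)\le E$. In particular, $s_2\le E$, and*
$$L\,s_L\le 4E/R\qquad\text{if }L=R^k\text{ for an integer }R\ge4.$$

*Proof.* Let $T$ be shattered with the sets $B_x$. Form the bipartite graph $\Gamma$ joining each $x\in T$ to the labels in $B_x$. A cycle of length at most $2k$ in $\Gamma$ would split into two rival matchings of size at most $k$. Both extend to members of $\mathcal H$, so both would be strictly optimal. Hence $\Gamma$ has no such cycle.

On each $B_x$, draw in color $x$ a graph with $\mathrm{ex}(L,k)$ edges and no cycle of length at most $k$. Suppose the union has a cycle of length at most $k$, where two parallel edges count as a cycle. This cycle has at least two colors. Replace each maximal stretch of one color $x$, running from $i$ to $i'$, by the path $i,x,i'$. We obtain a closed walk in $\Gamma$ of length at most $2k$ that never immediately reverses a step. Such a walk contains a cycle, which is impossible. So the union is a simple graph with no cycle of length at most $k$, and $|T|\,\mathrm{ex}(L,k)\le E$.

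For the last claim we use the usual deletion argument. A random graph on $L=R^k$ vertices with edge probability $R/L$ has $R(L-1)/2$ edges on average. Its expected number of cycles of length at most $k$ is at most $\sum_{\ell=3}^kR^\ell/(2\ell)\le L/3$. Deleting one edge from each gives
$$\mathrm{ex}(L,k)\ge R(L-1)/2-L/3\ge RL/4.\qquad∎$$

The decay of $Ls_L$ with $L$ is what will remove the logarithm. We combine it with the Sauer lemma for lists [15, 16].

**Lemma 5.** *Let $F\subseteq\prod_{x\in S}C_x$, where $|S|=m$ and $|C_x|\le K$. If $F$ $L$-shatters no set of size greater than $s$, then*
$$|F|\le\sum_{t=0}^{s}\binom mtK^{Lt}(L-1)^{m-t}.$$

*Proof.* We use induction on $m$; the case $m=0$ is clear. Fix $x\in S$ and let $F'$ be the restriction of $F$ to $S\setminus\{x\}$. For each $L$-subset $B$ of $C_x$, let $F_B$ consist of the members of $F'$ that extend to $F$ by every label of $B$. Since $a\le L-1+\binom aL$ for every integer $a\ge0$, counting extensions gives
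$$|F|\le(L-1)|F'|+\sum_B|F_B|.$$
There are at most $K^L$ sets $B$. Each $F_B$ shatters no set of size greater than $s-1$, and is empty if $s=0$. Pascal's identity completes the induction. ∎

For real $m>0$, let $g(m)$ be the logarithm of the largest number of restrictions of $\mathcal H$ to a set of at most $m$ individuals. Thus $g(m)=0$ for $m<1$. Write $\binom m{\le r}$ for the number of subsets of size at most $r$ of a set with $\lfloor m\rfloor$ elements.

**Lemma 6.** *If $m,r>0$, $L\ge2$ and $Ls_L\le r/2$, then*
$$g(m)\le2g(r)+2\log\binom m{\le r}+2\log\binom m{\le s_L}+2m\log(L-1).$$

*Proof.* Let $S$ attain $g(m)$, and fix an order on $S$. Let $F$ be the restriction of $\mathcal H$ to $S$, and put $K=|F|^{1/r}$. The *box* of a nonempty subfamily $F'\subseteq F$ is $\prod_xC_x$, where $C_x$ contains the labels given to $x$ by at least $|F'|/K$ members of $F'$. Each $C_x$ has at most $K$ elements.

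Given $h\in F$, start with $F'=F$. As long as $h$ is outside the box of $F'$, select the first $x$ with $h(x)\notin C_x$, and keep in $F'$ only the members that agree with $h$ at $x$. Each step retains $h$ and divides $|F'|$ by more than $K$. So the set $T$ of selected individuals has size at most $r$, and $h$ lies in the final box.

The whole run can be reconstructed from $T$ and $h|_T$. At each step, select the first member of $T$ whose label is outside the current box, and stop when there is none. Hence there are at most $\binom m{\le r}2^{g(r)}$ final boxes.

By Lemma 5, each box contains at most $\binom m{\le s_L}(L-1)^mK^{Ls_L}$ members of $F$. Since $K^{Ls_L}\le|F|^{1/2}$,
$$|F|\le\binom m{\le r}\,2^{g(r)}\binom m{\le s_L}(L-1)^m\,|F|^{1/2}.$$
Taking logarithms gives the claim. ∎

**Lemma 7.** *The family of sets $\{(x,y):h(x)=y\}$, for $h\in\mathcal H$, has VC dimension $O(\min\{k,\log n\}\,E)$, with an absolute constant. For $k=n$, its VC dimension is less than $5n$.*

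*Proof.* If $m$ pairs are shattered, then $g(m)\ge m$. It therefore suffices to find an integer $m$ of the stated order with $g(m)<m$.

Put $m_j=4^{1-j}E$ for $j\ge0$. Apply Lemma 6 with $m=m_j$, $r=m_{j+1}$ and $L=R^k$, where $R=2^{2j+3}$. This is allowed because Lemma 4 gives $Ls_L\le4E/R=r/2$. Bounding both binomial sums by $2^{m_j}$ and using $k\ge2$, we get
$$g(m_j)\le2g(m_{j+1})+4m_j+2k(2j+3)m_j\le2g(m_{j+1})+16kE\,(j+2)\,4^{-j}.$$
Since $g(m_j)=0$ for large $j$,
$$g(4E)\le16kE\sum_{j\ge0}(j+2)2^{-j}=96kE.$$

Now apply Lemma 6 with $L=2$, $r=4E$ and $m=tE$, for an integer $t\ge4$. The estimate $\binom m{\le r}\le(em/r)^r$ gives
$$g(tE)\le192kE+16E\log t.$$
For $t=300k$ the right side is less than $tE$.

Alternatively, Lemma 5 with $L=2$ and $K=n$ gives $g(tE)\le E\log(et)+2E\log n$. This is less than $tE$ for some $t=O(\log n)$.

Finally, let $k=n$. Suppose $h,h'\in\mathcal H$ differ on a finite set $S$ but use each label equally often there. Then the arcs $h(x)\to h'(x)$, for $x\in S$ with $h(x)\ne h'(x)$, contain a directed cycle. This gives two strictly optimal rivals, which is impossible. So a restriction is determined by its label counts, and $2^{g(5n)}\le\binom{6n}n\le(6e)^n<2^{5n}$. ∎

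### 5.2 The Main Consequences

We first determine what thresholds can achieve. In the upper bound below, they may be chosen with full knowledge of the fair world.

**Theorem 1.** *Let $2\le k\le n$.*

1. *For every $k$-monotonic bias, some threshold decision $d$ for $p_u$ has $\mathrm{Acc}(d)\ge\frac kn\mathrm{Acc}^*$.*
2. *For every $\eta>0$, there is a $k$-monotonic bias on $n$ equally likely individuals with $\mathrm{Acc}^*\ge1-\eta$, such that every threshold decision $d$ for $p_u$ has*
$$\mathrm{Acc}(d)\le\frac kn+\eta.$$
*The same bound holds for decisions that choose maximizers of $p_u(i\mid x)+v_i$, for any $v\in\mathbb R^n$.*

*Proof.* (1) Let $I$ consist of the $k$ labels contributing most to $\mathrm{Acc}^*=\sum_iP_i(h_f)$. Let $d$ choose a maximizer of $p_f(i\mid x)$ over $i\in I$. Then $\mathrm{Acc}(d)\ge\sum_{i\in I}P_i(h_f)\ge\frac kn\mathrm{Acc}^*$. This is a threshold decision for $p_f$ using at most $k$ labels, so it is also one for $p_u$.

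(2) Let $A=[n]$. For $0<\theta<1/k$, define the costs
$$c_\theta(x,i)=\begin{cases}(i-x)/n&\text{if }i>x,\\ \theta&\text{if }i=x,\\ 1+(i-x)/n&\text{if }i<x.\end{cases}$$
For a matching $\sigma\colon S\to I$, let $a(\sigma)$ count the individuals with $\sigma(x)<x$, and let $b(\sigma)$ count those with $\sigma(x)=x$. Then
$$\sum_{x\in S}c_\theta(x,\sigma(x))=\frac1n\Big(\sum_{i\in I}i-\sum_{x\in S}x\Big)+a(\sigma)+\theta\,b(\sigma).\tag{1}$$
The first term is the same for all rivals. If $|S|\le k$, then $0\le\theta b(\sigma)<1$. So the cost orders rivals first by $a$ and then by $b$, whatever the value of $\theta$.

Take $\theta_f=\frac1{2n}$ and $\theta_u=\frac2{2k+1}$, and for $\lambda>0$ set
$$p_f(i\mid x)\propto e^{-\lambda c_{\theta_f}(x,i)},\qquad p_u(i\mid x)\propto e^{-c_{\theta_u}(x,i)}.$$
Both parameters lie in $(0,1/k)$, so the bias is $k$-monotonic by Lemma 2. All costs with $i\ne x$ are at least $1/n$. Hence $p_f(x\mid x)\ge1-ne^{-\lambda/(2n)}\ge1-\eta$ for large $\lambda$.

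Consider any $k+1$ individuals $x_1<\dots<x_{k+1}$. The identity matching on them has unfair cost $(k+1)\theta_u>1$. Its rival $\pi$, which sends $x_t$ to $x_{t+1}$ and $x_{k+1}$ to $x_1$, has cost 1 by (1). Therefore
$$\prod_tp_u(\pi(x_t)\mid x_t)>\prod_tp_u(x_t\mid x_t).\tag{2}$$
By Lemma 1, a threshold decision for $p_u$ has $d_x(x)>0$ for at most $k$ individuals $x$. On every other individual it is correct with probability at most $\eta$. This proves the bound.

If an additive rule supported the identity on these $k+1$ individuals, summing its defining inequalities would give
$$\sum_tp_u(x_t\mid x_t)\ge\sum_tp_u(\pi(x_t)\mid x_t).$$
The rows of $c_\theta$ are cyclic shifts of each other, so $p_u(x\mid x)$ does not depend on $x$. The last inequality then contradicts (2) and the inequality of arithmetic and geometric means. ∎

**Remark 1.** The example does not depend on atoms. Replace $x$ by individuals $(x,z)$, with $z$ uniform in $[-\rho,\rho]^n$. Multiply both probabilities of label $i$ by $e^{z_i}$ and renormalize. Formula (1) remains valid when values of $x$ repeat. For small $\rho$, both worlds order rivals of size at most $k$ by $a$, then by $b$, then by the same sum of coordinates of the vectors $z$. Inequality (2) also persists. So the loss occurs for scores that have a density on the simplex as well.

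We now allow every method. A *learner* knows $A$, $\mu$, $p_u$ and $k$. It receives $N$ independent examples $(x,y)$, with $x\sim\mu$ and $y\sim p_f(\cdot\mid x)$, and returns a decision $d$. Let $N(n,k,\varepsilon)$ be the least $N$ for which some learner achieves
$$\mathbb E\,[\mathrm{Acc}^*-\mathrm{Acc}(d)]\le\varepsilon$$
for every group and every $k$-monotonic bias with $n$ labels.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $2\le k\le n$ and $0<\varepsilon\le1/16$,*
$$\frac{\mathrm{ex}(n,k)}{512\,\varepsilon^2}\ \le\ N(n,k,\varepsilon)\ \le\ C\min\{k,\log n\}\,\frac{\mathrm{ex}(n,k)}{\varepsilon^2}.$$
*The lower bound holds even if the learner chooses adaptively the individuals whose fair labels are sampled.*

*Proof.* (Upper bound) Return a member of $\mathcal H$ with the most correct labels on the sample. For a family of sets of VC dimension at most $V$, where $V\ge1$, the expected largest deviation between empirical and true probabilities is at most $C_0\sqrt{V/N}$, with $C_0$ absolute [21, Theorem 8.3.23]. Since $h_f\in\mathcal H$ by Lemma 3, the expected loss is at most $2C_0\sqrt{V/N}$. Lemma 7 gives the claim.

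(Lower bound) Let $G$ be a graph on $[n]$ with $E$ edges and no cycle of length at most $k$. The individuals are its edges, with equal masses. Put $\gamma=8\varepsilon\le\frac12$ and $\tau=4^{-n}$. For $\xi\in\{-1,0,1\}^A$ and an individual $x=\{i,j\}$ with $i<j$, define the weights
$$W_\xi(x,i)=1+\gamma\xi_x,\qquad W_\xi(x,j)=1-\gamma\xi_x.$$
Call the remaining entries of the table *fillers*. Enumerate them by $t=0,1,\dots$, and give filler $t$ the weight $\tau^{2^t}$. The row sums $Z_x$ lie in $[2,3]$ and do not depend on $\xi$. Let $p_\xi(i\mid x)=W_\xi(x,i)/Z_x$.

We claim that all the $p_\xi$ order rivals of size at most $k$ in the same way. Two such rivals cannot use the same set of fillers, since the entries on which they differ would then trace a cycle of length at most $k$ in $G$. The weight of a matching is $c\,\tau^a$, where $2^{-n}\le c\le(3/2)^n$ and the binary digits of $a$ record its fillers. Rivals therefore have different exponents $a$. Since $3^n\tau<1$, the smaller exponent wins for every $\xi$. This proves the claim.

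Fix $p_u=p_0$. By Lemma 2, each of the $2^E$ fair worlds $p_f=p_\xi$, with $\xi\in\{-1,1\}^A$, gives a $k$-monotonic bias. In each of them, choosing a label other than the best one at $x$ lowers the probability of being correct there by at least $2\gamma/3$.

We finish with Assouad's argument. Let $\xi^x$ be $\xi$ with the sign at $x$ reversed. The two worlds differ only at $x$, where their Kullback–Leibler divergence is
$$\frac{2\gamma}{Z_x}\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2.$$
Let $N_x$ be the number of examples taken at $x$. By the chain rule and Pinsker's inequality, the laws of the learner's observations in these worlds have total variation distance at most $\gamma\sqrt{2\,\mathbb E_\xi N_x}$. This also holds for adaptive sampling.

The best label at $x$ differs between the two worlds. So the two probabilities of missing it sum to at least $1-\gamma\sqrt{2\,\mathbb E_\xi N_x}$. Average over $x$ and $\xi$, using $\sum_xN_x=N$ and Jensen's inequality. The average probability of a miss is at least
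$$\tfrac12\Big(1-\gamma\sqrt{2N/E}\Big).$$
If $N\le E/(512\varepsilon^2)=E/(8\gamma^2)$, this is at least $\frac14$. In some fair world the expected loss is then at least $\gamma/6>\varepsilon$. ∎

The construction also shows, through Lemma 3, that the bound $s_2\le E$ is attained. Thus $\mathrm{ex}(n,k)$ is exactly the largest possible Natarajan dimension of the fair decisions $h_f$ compatible with one biased distribution.

**Corollary 1.** *For $0<\varepsilon\le1/16$, the number of fair labels has the following orders, with absolute constants.*

| $k$ | $2,3$ | $4,5$ | $6,7$ | $10,11$ | $n$ |
|---|---|---|---|---|---|
| $\varepsilon^2N(n,k,\varepsilon)$ | $\Theta(n^2)$ | $\Theta(n^{3/2})$ | $\Theta(n^{4/3})$ | $\Theta(n^{6/5})$ | $\Theta(n)$ |

*For every fixed $r\ge1$, we have $N(n,2r,\varepsilon)=\Theta(n^{1+1/r}/\varepsilon^2)$ if and only if Erdős's girth conjecture $\mathrm{ex}(n,2r)=\Omega(n^{1+1/r})$ holds for that $r$.*

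*Proof.* The Moore bound gives $\mathrm{ex}(n,2r)\le n^{1+1/r}+n$, and bipartite graphs attain this order for $r=1,2,3,5$; see [22]. These graphs have no cycle of length $2r+1$ either. Theorem 2 now gives all the claims for fixed $k$. For $k=n$, use $\mathrm{ex}(n,n)=n-1$ in the lower bound and the last statement of Lemma 7 in the upper bound. ∎

Lemma 2 with $k=n$ characterizes Affirmative Action, but it involves exponentially many comparisons. Our last result shows that an efficient criterion is unlikely to exist.

**Theorem 3.** *Given a finite group and rational tables $p_f,p_u$, deciding whether Affirmative Action holds is coNP-complete. This remains true for biases known to be $(n-1)$-monotonic.*

*Proof.* By Lemma 2, a failure is witnessed by a matching that is optimal for $p_f$ but not for $p_u$. Optimality can be checked in polynomial time, using the multiplicative Bellman–Ford algorithm to search for an exchange of gain greater than 1. So the problem is in coNP.

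For hardness we use Subset Product, which is NP-complete [23, problem SP14]. Given positive integers $a_1,\dots,a_{n-1},b$, it asks whether $\prod_{t\in T}a_t=b$ for some $T\subseteq[n-1]$. We may assume $n\ge3$.

Create individuals $x_t,x'_t$ for $t<n$, and one more individual $z$. Each has two *main* weights:

- $x_t$ has weights $1$ and $a_t$ on labels $t$ and $t+1$;
- $x'_t$ has weights $1$ and $1$ on labels $t$ and $t+1$;
- $z$ has weights $b$ and $1$ on labels $n$ and $1$.

Let $D=b\prod_ta_t$, and let $r$ be the least integer with $2^r>D$. Give every other entry a filler weight $q^{-r}$, where the $q$ are the smallest distinct primes not dividing $D$. Let $Q$ be the product of all the numbers $q^r$.

Normalizing the rows gives $p_f$. To obtain $p_u$, first multiply the entry $(z,1)$ by $1+1/(2DQ)$. The construction takes polynomial time.

Before the change, the weight of every matching is a multiple of $1/Q$ and is at most $D$. Unequal weights thus differ by a factor of at least $1+1/(DQ)$. So the change affects a comparison only if the two rivals were tied and exactly one of them uses $(z,1)$.

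By unique factorization, tied rivals use the same fillers, so they differ only along cycles of main entries. A cycle through $z$ must visit all $n$ labels, using one of $x_t,x'_t$ for each $t$. Hence the bias is always $(n-1)$-monotonic. The two matchings on such a cycle have weights $b$ and $\prod_{t\in T}a_t$, where $T$ records the individuals $x_t$ that are used. If Subset Product has no solution, no comparison changes, and Affirmative Action holds.

If $T$ is a solution, the two matchings on its cycle are tied. Every other rival uses a filler, and so has weight at most $D2^{-r}<1\le b$. Both matchings are therefore optimal for $p_f$, but the one sending $z$ to $n$ is not optimal for $p_u$. Affirmative Action fails. ∎

## 6 Discussion

Our examples contradict only the sufficiency parts of Theorems 2 and 3 of [1], and only for $n\ge3$. The proof there obtains unfair thresholds by applying the biasing function to the points of the simplex that define the fair thresholds. The hypothesis, however, constrains that function only at scores that individuals actually have. In Example 1 the fair thresholds meet at $(\frac13,\frac13,\frac13)$, which is nobody's score. The argument needs the further assumption that the bias extends monotonically to such points. Theorem 1 measures the cost of omitting it. The binary results of [1, 4] are unaffected.

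Monotonicity still carries useful information. For each pair $i,j$, the individuals with $p_f(i\mid x)\ge p_f(j\mid x)$ form an upper segment of the ranking by $p_u(i\mid x)/p_u(j\mid x)$. So $h_f$ can be recovered with one cutoff per *pair* of labels. A threshold decision forces these cutoffs to have the form $w_j/w_i$, and this constraint causes the loss. Theorem 2 shows that the resulting quadratic cost in fair labels cannot be avoided by a better parametrization.

Theorems 1 and 2 also improve at very different speeds as $k$ grows. For $k=2\lceil\log n\rceil$, the Moore bound shows that $O(n\log n/\varepsilon^2)$ fair labels suffice, almost as few as for $k=n$. Yet thresholds may still retain only a fraction $O(\log n/n)$ of the fair accuracy.

Our bounds describe the worst case, and do not say how often such biases occur in data. The learner of Theorem 2 is not claimed to be computationally efficient, and Theorem 3 concerns the exact assumption only. When $k$ grows with $n$ and $k<n$, we do not know whether the factor $\min\{k,\log n\}$ can be removed.

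## 7 Conclusions

With two labels, believing that bias preserves rankings amounts to believing that thresholds can undo it. With more labels, a practitioner has to distinguish two situations.

- **Affirmative Action and Double Standard hold for all labels at once.** Thresholds then lose nothing, and $\Theta(n/\varepsilon^2)$ fair labels are needed to approach the fair optimum.
- **They are known only on menus of $k$ labels.** Thresholds are then guaranteed exactly a fraction $k/n$ of the fair accuracy. Richer methods can recover the rest, and for fixed $k$ they need $\Theta(\mathrm{ex}(n,k)/\varepsilon^2)$ fair labels.

An audit of within-group rankings establishes only the second situation, with $k=2$.
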